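# Equality Separators with a Margin Shatter More Than 3n Points

Claude

*Autonomous unpublished manuscript*

## Abstract

An equality separator classifies a point by its distance to a hyperplane. Lau et al. (2024) proved that the strict version has VC dimension $2n+1$ in $\mathbb R^n$. For the version with an $\epsilon$-margin, they stated the upper bound $2n+3$ and conjectured the value $2n+2$. We show that the margin changes the leading constant: for all large $n$, the VC dimension lies between $3.2n$ and $4.41n$. This disproves both the upper bound and the conjecture. Even when label flipping is forbidden, the VC dimension is at least $2.7n$. Both lower bounds are witnessed by independent Gaussian points. They follow from a criterion that reduces shattering to the construction of two real-valued martingales.

## 1 Introduction

**Classification by distance to a hyperplane.** Lau et al. (2024) solve `XOR` by placing one class on a hyperplane and the other class off it. A hyperplane in $\mathbb R^n$ can be passed through $n$ points, and the classifier may choose which class to put on it. This accounts for their main theorem, that strict equality separators have VC dimension $2n+1$. To handle noisy data, they thicken the hyperplane to a slab.

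**What the margin adds.** A point in a slab only has to satisfy two inequalities, and a point outside may lie on either side. We show that, in high dimension, these freedoms allow more than $n$ additional points to be shattered.

**Contributions.**

- For large $n$, we raise the lower bound for $\epsilon$-error separators from $2n+1$ to $3.2n$. We replace the upper bound $2n+3$ by $4.405(n+1)$, which holds for every $n$.
- We prove the lower bound $2.7n$ for slabs alone, the class used for anomaly detection. It was previously assigned VC dimension $n+1$.
- We give a sufficient condition, in terms of *guided martingales*, for slabs to cut out all subsets of a Gaussian sample up to a given size.

## 2 Equality separators: the role of the margin

**Definition 2.1.** Fix $\epsilon>0$. The class of *slabs* and the class of *$\epsilon$-error separators* on $\mathbb R^n$ are
$$\mathcal H_\epsilon^+=\{\mathbf x\mapsto \mathbb 1(|\mathbf w^T\mathbf x+b|\le\epsilon):\mathbf w\in\mathbb R^n,\ b\in\mathbb R\},\qquad \mathcal H_\epsilon=\mathcal H_\epsilon^+\cup\{1-h:h\in\mathcal H_\epsilon^+\}.$$

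The class $\mathcal H_\epsilon$ is that of Lau et al. (2024, Definition 2.2), and passing from $h$ to $1-h$ is called *label flipping*. By rescaling, neither class depends on $\epsilon$.

### 2.1 VC dimension

**Theorem 2.2.** For all sufficiently large $n$,
$$3.2\,n\le \mathrm{VCdim}(\mathcal H_\epsilon)\le 4.405\,(n+1).$$
The upper bound holds for every $n$. Moreover, with probability tending to one, $\mathcal H_\epsilon$ shatters $\lfloor 3.22n\rfloor$ independent standard Gaussian points.

**Theorem 2.3.** For all sufficiently large $n$, $\mathrm{VCdim}(\mathcal H_\epsilon^+)\ge 2.7\,n$. Moreover, with probability tending to one, $\mathcal H^+_\epsilon$ shatters $\lfloor 2.702n\rfloor$ independent standard Gaussian points.

The proofs are completed in Appendix C. The value $2n+1$ for strict separators is unaffected, but Theorem 2.2 contradicts the upper bound in Corollary 2.4 of Lau et al. (2024). That bound was deduced from the quoted value $\mathrm{VCdim}(\mathcal H_\epsilon^+)=n+1$, which already fails in $\mathbb R^2$. Thin slabs select any set of at most two corners of a square, and wide slabs select any three or four.

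### 2.2 Related works from classification

Classifiers built from parallel hyperplanes are also known as multilevel threshold functions. Olafsson and Abu-Mostafa (1988) and Anthony (2004) bound the number of labelings they produce. Our upper bound is a routine instance of this region-counting method.

Kotsovsky and Batyuk (2020) study the two-threshold case. They estimate its VC dimension and construct networks that store $2n$ points per unit. We know of no earlier lower bound with leading constant above $2$ for either class.

Related non-monotonic perceptrons have been analyzed with the non-rigorous replica method (Boffetta et al., 1993). Those calculations concern a typical labeling, whereas shattering concerns every labeling.

## 3 Shattering with martingales

### 3.1 Background

**Incremental message passing** builds a weight vector from many small orthogonal steps, so that the projection of each data point evolves like a martingale (Montanari, 2019; El Alaoui and Sellke, 2022). Montanari and Zhou (2024) and Huang, Sellke and Sun (2026) use stochastic control to describe the projections of Gaussian data obtainable in this way. Our Lemma A.2 is a version of their construction for two classes. We prove it directly with the conditioning technique of Bolthausen (2014). It fits one fixed labeling, approximately.

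**Orthogonal replicas** strengthen Gaussian concentration, as Subag (2024) showed for spin glasses; see also Huang and Sellke (2023). We use this idea to pass from one labeling to all labelings.

**Kashin's theorem** allows an error that is small in mean square to be made small in every coordinate, as in Lyubarskii and Vershynin (2010). We use it to make the fit exact.

The work specific to slabs is the criterion below and the martingales that satisfy it.

### 3.2 Guided martingales

**Definition 3.1.** A *guided martingale* of length $L$ is a square-integrable martingale $(M_t)_{0\le t\le L}$ with $M_0=0$, together with a standard Brownian motion $B$ of the same filtration and a continuous function $\omega\ge0$, such that for all $s<t$,
$$\mathbb E[(M_t-M_s)(B_t-B_s)]=t-s,\qquad \mathbb E(M_t-M_s)^2\le\int_s^t(1+\omega).$$
We call $\omega$ the *waste*. Given $\delta\in(0,1)$, the *slack* is $S=\delta-(1-\delta)\omega$.

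The waste bounds the variance that the Brownian motion does not explain. The parameter $\delta$ will be the number of dimensions per data point. One martingale will steer the points meant to stay inside the slab, and another will steer those meant to leave it.

**Theorem 3.2.** Let $\delta,\theta\in(0,1)$ and $\rho_*\in(0,1]$. Let $M^{\rm in}$ and $M^{\rm out}$ be guided martingales with nonnegative slacks, such that $|M^{\rm in}_t|\le\theta$ for all $t$ and $|M^{\rm out}_{L_{\rm out}}|\ge1$.

Suppose that $[0,L_{\rm in}]$ and $[0,L_{\rm out}]$ are each divided into $k$ consecutive intervals, $J_l^{\rm in}$ and $J_l^{\rm out}$ respectively. Suppose that for each $l$ there are $x_l\ge0$ and $0\le y_l<\delta^{-1/2}$ with
$$(1-\rho)x_l^2+\rho y_l^2\le1\quad\text{for all }\rho\in[0,\rho_*],\tag{1}$$
$$\int_{J_l^{\rm out}}\bigl(1-y_l\sqrt{S_{\rm out}}\bigr)^2\,dt\le\int_{J_l^{\rm in}}\bigl(1+x_l\sqrt{S_{\rm in}}\bigr)^2\,dt.\tag{2}$$

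Fix $0<\alpha<1/\delta$, and let $\mathbf x_1,\dots,\mathbf x_N$ be $N=\lfloor\alpha n\rfloor$ independent standard Gaussian points in $\mathbb R^n$. With probability tending to one, for every $I\subseteq[N]$ with $|I|\le\rho_*N$ there is a $\mathbf w$ such that $I=\{i:|\mathbf w^T\mathbf x_i|\le\epsilon\}$.

The proof is in Appendix A.

**Meaning of the criterion.** Condition (2) lets the outside martingale finish before the inside martingale runs out of time. With label flipping, the smaller class can always go in the slab, so $\rho_*=1/2$ suffices. Without it we need $\rho_*=1$.

The outside martingale is the harder one to build, because its final value must avoid $(-1,1)$. Conditional expectations of a discontinuous function of one Gaussian achieve this, but their waste diverges at the final time. In Appendix B we keep the waste bounded by revealing a second Gaussian alongside the first.

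**Limitations/Extensions.** We do not determine the leading constant, and the martingales are not optimized. The proof also gives no explicit dimension from which the lower bounds hold.

## 4 Conclusion

Strict equality separators have about twice the VC dimension of halfspaces. With a margin, the ratio in high dimension lies between $3.2$ and $4.41$. Slabs alone have ratio at least $2.7$, so their VC-based estimation bounds match those of halfspaces only up to a constant factor. The exact ratios remain open.

## Appendix contents

1. Appendix A proves the criterion, Theorem 3.2.
2. Appendix B constructs the two martingales.
3. Appendix C deduces the lower bounds and proves the upper bound.

## A Proof of Theorem 3.2: from martingales to slabs

We use two standard results.

**Gaussian concentration** (Ledoux, 2001, Chapter 2). Let $\Psi$ be an $R$-Lipschitz function of a standard Gaussian vector. If $\mathbb P(\Psi\le a)\ge1/2$, then $\mathbb P(\Psi>a+Rt)\le e^{-t^2/2}$ for $t\ge0$.

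**Kashin's theorem** (Kashin, 1977; Pisier, 1989, Chapter 6). For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. With probability tending to one, every $\mathbf z$ in a uniformly random subspace of $\mathbb R^N$ of codimension $\lceil\eta N\rceil$ satisfies $\|\mathbf z\|_2\le C_\eta\|\mathbf z\|_1/\sqrt N$.

Choose $\eta\in(0,1/2)$ with $\delta+3\eta<1/\alpha$, and consider the matrix with rows $\mathbf x_i^T$. Let $X$ consist of its first $d=\lceil(\delta+\eta)N\rceil$ columns, and $X'$ of the next $\lceil\eta N\rceil$ columns. Put $R=\sqrt{L_{\rm out}}/(1-\delta)$ and
$$K_I=\{\mathbf v\in\mathbb R^N:\ |v_i|\le\theta\text{ for }i\in I,\ \ |v_i|\ge1\text{ for }i\notin I\}.$$
Norms and distances are Euclidean unless marked otherwise. The proof consists of three lemmas and a final correction.

### A.1 A common clock

**Lemma A.1.** Let $\rho\in[0,\rho_*]$ and $m\ge1$. There are a number $T\in(0,R^2]$ and two random sequences $(g_j^{c},e_j^{c})_{j\le m}$, $c\in\{{\rm in},{\rm out}\}$, such that:

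1. given the earlier pairs of its sequence, $g_j^c$ is standard Gaussian and $e_j^c$ has mean zero;
2. $\rho\,\mathbb E(e_j^{\rm in})^2+(1-\rho)\,\mathbb E(e_j^{\rm out})^2\le\delta$, and both moments are finite;
3. $\sqrt{T/m}\,\bigl|\sum_j(g_j^c+e_j^c)\bigr|$ is at most $\theta$ for $c={\rm in}$ and at least $1$ for $c={\rm out}$.

*Proof.* Let $t$ be the time of $M^{\rm out}$. Define the time $t'$ of $M^{\rm in}$ by $t'(0)=0$ and
$$\frac{dt'}{dt}=\mu^2,\qquad \mu=\frac{1-y_l\sqrt{S_{\rm out}(t)}}{1+x_l\sqrt{S_{\rm in}(t')}}\in(0,1]\qquad(t\in J_l^{\rm out}).$$
Solve this equation by separating variables. By (2) and induction on $l$, $t'$ does not pass the right end of $J_l^{\rm in}$ while $t\in J_l^{\rm out}$. So $t'$ is defined on all of $[0,L_{\rm out}]$.

We have $1-\mu=x_l\mu\sqrt{S_{\rm in}}+y_l\sqrt{S_{\rm out}}$. The Cauchy–Schwarz inequality and (1) give
$$\rho(1-\rho)(1-\mu)^2\le\rho\mu^2S_{\rm in}+(1-\rho)S_{\rm out}.$$
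Set $A=\rho\mu+1-\rho$ and $Q=\rho\mu^2(1+\omega_{\rm in})+(1-\rho)(1+\omega_{\rm out})$. Since $(1-\delta)(1+\omega)=1-S$,
$$(1-\delta)Q\le\rho\mu^2+1-\rho-\rho(1-\rho)(1-\mu)^2=A^2.$$
As $A\le1$, the function $\lambda=A/Q$ satisfies $\lambda\ge1-\delta$, and
$$1-2\lambda A+\lambda^2Q=1-A^2/Q\le\delta.\tag{3}$$

Define a common time $u$ by $du=\lambda^{-2}dt$. It ranges over an interval $[0,T]$ with $T\le R^2$. The time of each martingale advances at rate $\zeta^2$ with respect to $u$, where $\zeta=\lambda\mu$ for the inside and $\zeta=\lambda$ for the outside.

Divide $[0,T]$ into $m$ intervals of length $\Delta=T/m$. For either martingale, let $\Delta M$, $\Delta B$ and $\Delta t=\int\zeta^2du$ be its increments over the $j$th interval. Put
$$g_j=\Delta B/\sqrt{\Delta t},\qquad e_j=\Delta M/\sqrt\Delta-g_j.$$
Properties 1 and 3 follow at once. Since $\sqrt{\Delta\cdot\Delta t}\ge\int\zeta\,du$,
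$$\Delta\cdot\mathbb Ee_j^2=\mathbb E(\Delta M)^2-2\sqrt{\Delta\cdot\Delta t}+\Delta\le\int\bigl[\zeta^2(1+\omega)-2\zeta+1\bigr]du.$$
Averaging with weights $\rho$ and $1-\rho$ and applying (3) gives property 2. ∎

### A.2 One labeling, many orthogonal solutions

**Lemma A.2.** Fix $m$. Let $I=I_N$ be deterministic sets with $|I|/N\to\rho\in[0,\rho_*]$ along some sequence $N\to\infty$. With probability tending to one, there are pairwise orthogonal $\mathbf w_1,\dots,\mathbf w_m\in\mathbb R^d$ of norm at most $R$ such that
$$\operatorname{dist}(X\mathbf w_l,K_I)\le2R\sqrt{N/m}\qquad\text{for all }l.$$

*Proof.* For each class, concatenate $m$ independent copies of the sequence in Lemma A.1. We construct orthonormal vectors $\mathbf u_j\in\mathbb R^d$ and vectors $\mathbf g_j,\mathbf e_j\in\mathbb R^N$ for $j\le m^2$. The coordinate sequences $(g_{j,i},e_{j,i})_j$ will be independent over $i$, with the inside law for $i\in I$ and the outside law otherwise.

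We reveal $X$ adaptively. Suppose that $X$ has been revealed on a subspace $\mathcal E\subseteq\mathbb R^d$, and $X^T$ on a subspace $\mathcal D\subseteq\mathbb R^N$. Conditionally on this information, the block of $X$ from $\mathcal E^\perp$ to $\mathcal D^\perp$ is standard Gaussian. This follows from rotation invariance, by induction on the number of revealed products.

Write $\Pi$ for orthogonal projection. Let $\mathcal D_j=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_j)$ and $\bar{\mathbf e}_j=\mathbf e_j-\Pi_{\mathcal D_{j-1}}\mathbf e_j$. Start with $\mathbf e_0=0$ and with $\mathcal D_{-1},\mathcal D_0,\mathcal E_0$ trivial. Before step $j+1$, we will have revealed $X$ on a subspace $\mathcal E_j$ and $X^T$ on $\mathcal D_{j-1}$, where
$$\dim\mathcal E_j\le2j,\qquad \mathbf u_1,\dots,\mathbf u_j\in\mathcal E_j,\qquad X^T\mathcal D_{j-1}\subseteq\mathcal E_j.$$
Step $j+1$ is as follows.

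1. Reveal $X^T\bar{\mathbf e}_j$, and let $\mathbf z_j$ be its component in $\mathcal E_j^\perp$. Conditionally, $\mathbf z_j$ is $\|\bar{\mathbf e}_j\|$ times a standard Gaussian vector of $\mathcal E_j^\perp$.
2. Call the step *successful* if $\|\mathbf z_j\|\ge\|\bar{\mathbf e}_j\|^2$. In that case choose a unit vector $\mathbf u_{j+1}\in\mathcal E_j^\perp$ with $\langle\mathbf u_{j+1},\mathbf z_j\rangle=\|\bar{\mathbf e}_j\|^2$. Otherwise choose any unit vector of $\mathcal E_j^\perp$.
3. With a fresh standard Gaussian vector $\mathbf g'$, put $\mathbf g_{j+1}=\Pi_{\mathcal D_j^\perp}X\mathbf u_{j+1}+\Pi_{\mathcal D_j}\mathbf g'$. This vector is standard Gaussian and independent of the past.
4. Independently for each $i$, draw $e_{j+1,i}$ from its prescribed conditional law given $g_{j+1,i}$ and the earlier pairs of coordinate $i$.
5. Put $\mathcal E_{j+1}=\mathcal E_j+\operatorname{span}(\mathbf z_j,\mathbf u_{j+1})$, and reveal $X$ on it.

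This preserves the displayed conditions and produces the required coordinate laws.

By the law of large numbers and Lemma A.1, $\|\mathbf e_j\|^2\le\delta N+o_{\mathbb P}(N)$. A standard Gaussian vector of $\mathcal E_j^\perp$ has squared norm $(\delta+\eta)N+o_{\mathbb P}(N)$. Hence all $m^2$ steps succeed with probability tending to one.

In a successful step, $X\mathbf u_{j+1}$ is orthogonal to $\mathcal D_{j-1}$ and has inner product $\|\bar{\mathbf e}_j\|^2$ with $\bar{\mathbf e}_j$. Its projection on $\mathcal D_j$ is therefore $\bar{\mathbf e}_j$, and
$$X\mathbf u_{j+1}=\mathbf g_{j+1}+\mathbf e_j-\Pi_{\mathcal D_j}\mathbf g'-\Pi_{\mathcal D_{j-1}}\mathbf e_j.\tag{4}$$

The last two terms have norm $o_{\mathbb P}(\sqrt N)$. For the first of them, this holds because $\dim\mathcal D_j\le m^2$. For the second, condition on the pairs with index below $j$. The coordinates of $\mathbf e_j$ are then independent and centered, with variances $\sigma_i^2$, so the conditional mean of $\|\Pi_{\mathcal D_{j-1}}\mathbf e_j\|^2$ is at most $m^2\max_i\sigma_i^2$. Each $\sigma_i^2$ has one of two fixed integrable laws, so $\max_i\sigma_i^2=o_{\mathbb P}(N)$.

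Finally, let $\mathbf w_l=\sqrt{T/m}\sum_j\mathbf u_j$, where the sum is over $(l-1)m<j\le lm$. These vectors are pairwise orthogonal and have norm $\sqrt T\le R$. By (4), up to an error of norm $o_{\mathbb P}(\sqrt N)$,
$$X\mathbf w_l=\sqrt{T/m}\sum_j(\mathbf g_j+\mathbf e_j)+\sqrt{T/m}\,(\mathbf e_{(l-1)m}-\mathbf e_{lm}).$$
The first term lies in $K_I$. The second has norm at most $2R\sqrt{\delta N/m}+o_{\mathbb P}(\sqrt N)$, and $\delta<1$. ∎

### A.3 All labelings at once

**Lemma A.3.** Fix $m$. With probability tending to one, every $I$ with $|I|\le\rho_*N$ admits a $\mathbf w$ with $\operatorname{dist}(X\mathbf w,K_I)\le4R\sqrt{N/m}$.

*Proof.* Define
$$\Psi_I(X)=\min\Bigl(\sum_{l=1}^m\operatorname{dist}(X\mathbf w_l,K_I)^2\Bigr)^{1/2},$$
where the minimum is over pairwise orthogonal $\mathbf w_1,\dots,\mathbf w_m$ of norm at most $R$. A matrix with such columns has operator norm at most $R$. Thus $\Psi_I$ is $R$-Lipschitz in the Frobenius norm, whatever the value of $m$.

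For all large $N$, every $I$ with $|I|\le\rho_*N$ satisfies $\mathbb P(\Psi_I\le2R\sqrt N)\ge1/2$. Otherwise, a sequence of counterexamples would have a subsequence on which $|I|/N$ converges, contradicting Lemma A.2.

Gaussian concentration now gives $\mathbb P(\Psi_I>4R\sqrt N)\le e^{-2N}$. So, except with probability at most $2^Ne^{-2N}$, we have $\Psi_I\le4R\sqrt N$ for all these $I$. For each $I$, take the best of the $m$ minimizing vectors. ∎

### A.4 Removing the remaining errors

Fix $m$ with $4RC_\eta/\sqrt m<(1-\theta)/2$. Work on the event that Lemma A.3 holds and that Kashin's inequality holds on $\ker X'^T$. By duality, every $\mathbf r\in\mathbb R^N$ satisfies
$$\min_{\mathbf w'}\|\mathbf r-X'\mathbf w'\|_\infty=\max\{\langle\mathbf r,\mathbf z\rangle:X'^T\mathbf z=0,\ \|\mathbf z\|_1\le1\}\le C_\eta\|\mathbf r\|/\sqrt N.$$

Given $I$, take $\mathbf w$ from Lemma A.3, and let $\mathbf v\in K_I$ be nearest to $X\mathbf w$. Applying the inequality to $\mathbf r=\mathbf v-X\mathbf w$ gives a $\mathbf w'$ with
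$$\|X\mathbf w+X'\mathbf w'-\mathbf v\|_\infty<(1-\theta)/2.$$
The coordinates of $X\mathbf w+X'\mathbf w'$ have absolute value below $(1+\theta)/2$ on $I$, and above $(1+\theta)/2$ off $I$. Pad $(\mathbf w,\mathbf w')$ with zeros and multiply it by $2\epsilon/(1+\theta)$. This proves Theorem 3.2. ∎

## B Construction of the two martingales

We use conditional expectations of functions of Brownian endpoints, as in Bass (1983). Let $Z,W$ be independent standard Brownian motions on $[0,1]$, and let $F$ be a centered, square-integrable function of $(Z_1,W_1)$. Put
$$M(q,r)=\mathbb E[F\mid Z_q,W_r],\qquad \Gamma(q,r)=\mathbb E\,M(q,r)^2,\qquad a_1=\mathbb E[FZ_1],\qquad a_2=\mathbb E[FW_1].$$
If $\hat F_{jk}$ are the coefficients of $F$ in the orthonormal Hermite basis, then
$$\Gamma(q,r)=\sum_{j,k}\hat F_{jk}^2\,q^jr^k.\tag{5}$$

Follow a continuous, coordinatewise nondecreasing path from $(0,0)$, parametrized by $t=a_1^2q+a_2^2r$. Along it, $M$ is a martingale, $B=a_1Z_q+a_2W_r$ is a standard Brownian motion, and $\mathbb E[M_tB_t]=t$. Hence $M$ is a guided martingale with waste $d\Gamma/dt-1$, provided this derivative is continuous.

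Below, $\Phi$ is the standard Gaussian distribution function and $\beta=\sqrt{2/\pi}$.

### B.1 The inside martingale

Take $F=\theta\operatorname{sign}(Z_1)$, where $\operatorname{sign}$ takes values $\pm1$ and $\theta^2\beta^2=0.636$. Since $\beta^2>0.6366$, we have $\theta<1$. Write $p$ for the time of $Z$. The arcsine formula gives $\Gamma(p,0)=0.636\arcsin p$. We obtain a guided martingale bounded by $\theta$, with
$$t=0.636\,p,\qquad\omega_{\rm in}=(1-p^2)^{-1/2}-1.\tag{6}$$
It may be stopped at any $p<1$.

### B.2 The outside martingale

Let $a=1.6+\beta$, so that $5.7498<a^2<5.75$. Define
$$\Omega(q)=a^{-2}\Bigl[\beta^2\bigl((1-q^2)^{-1/2}-1\bigr)-(0.6\beta-0.18)q^2\Bigr].$$
Because $\beta^2/2>0.6\beta-0.18$, all Taylor coefficients of $\Omega$ are nonnegative. So $\Omega$ is increasing and convex on $[0,1)$. Let $q_*$ solve $\Omega(q_*)=0.42$. Since $\Omega(0.98)<0.396$, we have $q_*>0.98$.

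**Lemma B.1.** There is a guided martingale of length $L\in[a^2,a^2+0.241]$ with $|M_L|\ge1$. Its waste is $\Omega(t/a^2)$ for $t\le a^2q_*$, and $0.42$ afterwards.

*Proof.* **Step 1: the terminal value.** Let $f(z)=\operatorname{sign}(z)+1.3z+0.1z^3$. With $H_3(z)=z^3-3z$, we have $f=\operatorname{sign}+1.6z+0.1H_3$. Also
$$\mathbb E[\operatorname{sign}(Z_1)Z_1]=\beta,\qquad\mathbb E[\operatorname{sign}(Z_1)H_3(Z_1)]=-\beta,\qquad \mathbb E H_3(Z_1)^2=6.$$

Put $\tau=5/8$, $\ell=1.3/\beta$ and $Y=\ell\,(2\Phi(|Z_1|)-1)$. Then $Y$ is uniform on $[0,\ell]$, and $Y\le1.3|Z_1|\le|f(Z_1)|-1$.

The function $\psi(v)=\mathbb E(v+W_1)_+$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$, with $\psi'=\Phi$. Let $V=\psi^{-1}(Y/\tau)$ and $\xi=\operatorname{sign}(Z_1)$, and set
$$F=f(Z_1)+\xi\bigl[\tau(V+\xi W_1)_+-Y\bigr].$$
Then $\xi F\ge1$, so $|M(1,r)|\ge1$ for every $r$. The variable $\xi W_1$ is standard Gaussian and independent of $Z_1$, so $\mathbb E[F\mid Z_1]=f(Z_1)$. It follows that $a_1=a$ and
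$$\Gamma(q,0)=a^2q+\beta^2(\arcsin q-q)-(0.2\beta-0.06)q^3,\qquad\partial_q\Gamma(q,0)=a^2(1+\Omega(q)).\tag{7}$$

**Step 2: the contribution of $W$.** The variable $V$ has density $(\tau/\ell)\Phi(v)$ on $(-\infty,v_0]$, where $\psi(v_0)=\ell/\tau>2.6$. We have $\psi(-2.5)<0.00201$ and $\psi(2.5)=2.5+\psi(-2.5)$, so $v_0>2.5$.

For independent standard Gaussians $g,g'$, Fubini's theorem gives
$$\int_{\mathbb R}\Phi(v)\Phi(-v)\,dv=\mathbb E(g-g')_+=\frac1{\sqrt\pi},\qquad\int_{\mathbb R}\psi(v)\psi(-v)\,dv=\frac{\mathbb E(g-g')_+^3}{6}=\frac{2}{3\sqrt\pi}.$$
Let $\varphi=\mathbb E\,\Phi(-V)$ and $\varphi_0=\tau/(\ell\sqrt\pi)=0.21642\ldots$. By the first identity, $0\le\varphi_0-\varphi\le(\tau/\ell)\psi(-2.5)$. Therefore
$$0.2156\le\varphi\le\varphi_0\le0.2165.$$
Gaussian integration by parts gives $a_2=\tau(1-\varphi)$, and hence $a_2^2<0.241$.

Let $D(v)=\operatorname{Var}\bigl((-v-g)_+\bigr)$. From $(v+g)_+=v+g+(-v-g)_+$ we get
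$$\operatorname{Var}\bigl((v+g)_+\bigr)=1-2\Phi(-v)+D(v).$$
Also $D'(v)=-2\psi(-v)\Phi(v)$. Integrating by parts and then symmetrizing in $v$,
$$\int_{\mathbb R}\Phi D=2\int_{\mathbb R}\psi(v)\psi(-v)\Phi(v)\,dv=\int_{\mathbb R}\psi(v)\psi(-v)\,dv=\frac2{3\sqrt\pi}.$$
Thus $\mathbb E D(V)\le\frac23\varphi_0$, and
$$\Gamma(1,1)-\Gamma(1,0)=\mathbb E\operatorname{Var}(F\mid Z_1)\le\tau^2\bigl(1-2\varphi+\tfrac23\varphi_0\bigr).\tag{8}$$

**Step 3: comparing the two contributions.** Let $G(q,r)=1.42\,(a^2q+a_2^2r)-\Gamma(q,r)$. By (8),
$$G(1,1)-G(1,0)\ge\tau^2\bigl[0.42(1-\varphi)^2+\varphi^2-\tfrac23\varphi_0\bigr]>0.062.$$
For $q\ge0.98$, we have $1+q\ge1.98$ and $\beta^2+(0.6\beta-0.18)q^2+0.42a^2\ge3.33$. By (7), with $u=1-q$,
$$G(q_*,0)-G(1,0)=a^2\int_{q_*}^1(\Omega-0.42)\,dq\le\int_0^\infty\Bigl(\frac{\beta^2}{\sqrt{1.98u}}-3.33\Bigr)_+du=\frac{\beta^4}{1.98\cdot3.33}<0.062.$$
Hence $G(1,1)>G_*$, where $G_*=G(q_*,0)$.

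**Step 4: the path.** By (5), $G$ is continuous on $[0,1]^2$ and concave in $r$. It is nonincreasing in $q$ on $[q_*,1]$, because there
$$\partial_q\Gamma(q,r)\ge\partial_q\Gamma(q,0)\ge1.42a^2.$$
Consequently, for $q\in[q_*,1]$,
$$G(q,0)\le G_*<G(1,1)\le G(q,1).$$
By concavity there is a unique $r(q)\in[0,1)$ with $G(q,r(q))=G_*$, and $G(q,r)>G_*$ exactly when $r>r(q)$. It follows that $r(q_*)=0$ and that $r(\cdot)$ is nondecreasing. Its graph is compact, so it is continuous.

Move from $(0,0)$ to $(q_*,0)$, and then follow this graph to $(1,r(1))$. On the first part the waste is $\Omega$, by (7). On the second part $G$ is constant, so the waste is $0.42$. The length is $a^2+a_2^2r(1)$, and Step 1 gives $|M_L|\ge1$. ∎

## C VC dimension proofs

### C.1 Lower bounds in Theorems 2.2 and 2.3

We check condition (2) for the martingales of Appendix B.

Up to $q=0.98$, the outside slack is concave in $t=a^2q$. So $(1-y\sqrt{S_{\rm out}})^2$ is the square of a positive convex function, and the trapezoid rule bounds its integral from above. After $q=0.98$, the remaining time is at most $0.02a^2+0.241<0.356$, and the waste is at most $0.42$.

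By (6), the inside slack is concave. So $(1+x\sqrt{S_{\rm in}})^2=1+2x\sqrt{S_{\rm in}}+x^2S_{\rm in}$ is concave, and the trapezoid rule bounds its integral from below.

**Table 1.** Upper bounds on $\omega_{\rm out}$ and on $(1-y\sqrt{S_{\rm out}})^2$.

| $q$ | 0 | 0.6 | 0.8 | 0.9 | 0.95 | 0.98 | later |
|---|---|---|---|---|---|---|---|
| $\omega_{\rm out}$ | 0 | 0.009 | 0.041 | 0.102 | 0.197 | 0.396 | 0.42 |
| $\delta=0.31,\ y=1.37$ | 0.0563 | 0.0600 | 0.0745 | 0.1085 | 0.1836 | – | – |
| $\delta=0.31,\ y=1$ | – | – | – | – | 0.340 | 0.654 | 0.736 |
| $\delta=0.37,\ y=1$ | 0.1535 | 0.1572 | 0.1709 | 0.1999 | 0.2542 | 0.4263 | 0.4561 |

**Table 2.** Lower bounds on $(1+x\sqrt{S_{\rm in}})^2$, where $S_{\rm in}=1-(1-\delta)/\sqrt{1-p^2}$.

| $p$ | 0 | 0.42 | 0.6 | 0.7 | 0.72 | 0.77 |
|---|---|---|---|---|---|---|
| $\delta=0.31,\ x=0.35$ | 1.427 | 1.372 | – | – | – | – |
| $\delta=0.31,\ x=1$ | – | 2.218 | 1.879 | 1.401 | 1.157 | – |
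| $\delta=0.37,\ x=1$ | 2.586 | 2.411 | 2.134 | 1.804 | 1.699 | 1.237 |

**With label flipping.** Take $\delta=0.31$ and $\rho_*=1/2$, and stop the inside martingale at $p=0.72$. Both slacks are positive throughout. We use two pairs of intervals.

The first pair is $q\in[0,0.95]$ and $p\in[0,0.42]$, with $(x_1,y_1)=(0.35,1.37)$. Condition (1) holds because $x_1\le1$ and $x_1^2+y_1^2<2$. Also $y_1<\delta^{-1/2}$. By the tables, the left side of (2) is at most $5.75\cdot0.0648<0.373$, and the right side is at least $0.636\cdot0.5877>0.373$.

The second pair consists of the remaining intervals, with $x_2=y_2=1$. The left side of (2) is at most
$$5.75\cdot0.01491+0.356\cdot0.736<0.348,$$
and the right side is at least $0.636\cdot0.5583>0.355$.

Since $3.22<1/0.31$, Theorem 3.2 applies with $N=\lfloor3.22n\rfloor$. With probability tending to one, slabs cut out every subset of at most $N/2$ points. For any labeling, put the smaller class in the slab and flip the labels if necessary. This proves the lower bound of Theorem 2.2 and its statement about Gaussian points. ∎

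**Without label flipping.** Take $\delta=0.37$ and $\rho_*=1$, and stop the inside martingale at $p=0.77$. Both slacks are again positive. Use a single pair of intervals, with $x_1=y_1=1$. The left side of (2) is at most
$$5.75\cdot0.16612+0.356\cdot0.4561<1.118,$$
and the right side is at least $0.636\cdot1.7637>1.121$. Since $2.702<1/0.37$, Theorem 3.2 gives Theorem 2.3. ∎

### C.2 Upper bound in Theorem 2.2

Let $C(N,d)$ be the largest number of regions into which $\mathbb R^d$ is cut by $N$ families, each of at most two parallel hyperplanes. A new hyperplane adds one region for each region induced on it, and it does not meet its parallel partner. Hence
$$C(N,d)\le C(N-1,d)+2C(N-1,d-1),\qquad C(0,d)=C(N,0)=1.$$
By induction,
$$C(N,d)\le\sum_{j\le d}2^j\binom Nj\le7^d\sum_{j=0}^N(2/7)^j\binom Nj=7^d(9/7)^N.$$

Fix $N$ points in $\mathbb R^n$. The hyperplanes $\mathbf w^T\mathbf x_i+b=\pm\epsilon$ cut the parameter space into at most $C=C(N,n+1)$ regions, and the slab labeling is constant on each region. Shrinking $(\mathbf w,b)$ slightly moves it off these hyperplanes without changing its labeling. So every slab labeling comes from a region.

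Negating $(\mathbf w,b)$ preserves the labeling and pairs up all regions except the one containing the origin. There are therefore at most $(C+1)/2$ slab labelings. Both constant labelings are among them, so $\mathcal H_\epsilon$ produces at most $C-1$ labelings.

If the points are shattered, then $2^N\le7^{n+1}(9/7)^N$, and so
$$N\le\frac{\ln7}{\ln(14/9)}\,(n+1)<4.405\,(n+1).\qquad∎$$
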